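# Sensing-Constrained Control of Linear Gaussian Systems with Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sensing-constrained LQG control, a separation principle allows the sensors to be chosen offline. The principle relies on the cost being quadratic. With peak, fuel, or safety objectives, it can pay to choose sensors in response to the data, and the optimal cost need not be convex in the sensor precisions. We prove an approximate separation principle for finite-horizon linear Gaussian systems with any convex cost. A strategy that chooses its sensors in $r$ rounds is matched, at $1/(2r)$ times the noise level, by running each sensor at its average precision. The order of this factor is optimal. In particular, the optimal cost is convex in the precisions up to a factor 2 in the noise level. When the cost is a squared seminorm of a trajectory in $\mathbb R^p$, average precisions and affine feedback are within a factor $O(\log^2p)$ of any adaptive nonlinear strategy. Adaptivity alone can gain a factor $\Omega(\sqrt{\log p})$. Finally, we reduce the selection of $k$ sensors to polynomially many control problems with fixed sensing, solved with lower-bound certificates. The reduction loses a factor close to $2/(1-\sqrt{n/k})$ in the noise level. It requires $k$ to exceed the state dimension $n$, and the sensor models to be constant while a selection is held.

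## I. Introduction

A robot with a limited power budget must decide which sensors to run. Tzoumas, Carlone, Pappas, and Jadbabaie [1] argued that this decision should be judged by the control performance it permits. For the LQG cost, they reduced it to minimizing a weighted sum of Kalman filter covariances.

Many specifications are not quadratic. A landing vehicle must keep its largest deviation small, respect thrust limits, and save fuel. The reduction in [1] does not apply to such objectives, and two questions arise. How much is lost by choosing the sensors offline? And can a near-optimal offline choice be computed?

**Related work.** A first line of work concerns *quadratic costs*, for which offline sensing is optimal [3]. Greedy selection has guarantees that depend on the system's conditioning [1], [2], [4], and no constant factor is achievable for all instances unless P = NP [2]. Convex relaxations [5] can be rounded with small loss once the budget exceeds the dimension [6], [7].

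A second line concerns *the value of information*. Sensing and control generally interact [8]; see [9] for performance gaps under action-dependent observations. Adaptivity gives essentially no benefit in linear Gaussian estimation [10], but those results do not cover control. In general decision problems, information need not have diminishing returns [11].

A third line supplies our *tools*. These are Pisier's $K$-convexity inequality [13], affine controller design by sampling [12], and optimal transport between Gaussians [16]. Our couplings are causal in the sense of [14]. The Gaussian formulas in [15] concern bicausal couplings of given processes, whereas we need one-sided couplings with an adaptively generated process. Our rounding derandomizes a one-sided version of the online barrier method of [18], which builds on [17]. It nearly matches the factor that [7] obtains for scalar sensors with repetitions allowed.

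**Contributions.** For finite-horizon linear Gaussian systems, we prove the following.

- For every convex cost, $r$ rounds of sensor choices are worth at most a factor $2r$ in noise level, relative to the average precisions (Theorem 1).
- For squared seminorm costs, any number of rounds, together with nonlinear feedback, is worth at most a factor $O(\log^2p)$ in cost (Theorem 2).
- Sensor selection reduces to certified control design, provided $k>n$ and the sensor models are constant while a selection is held (Theorem 3). For polyhedral seminorms and affine feedback, this needs only convex quadratic programs.
- The factor $2r$ has the optimal order, and no constant can replace the factor in Theorem 2 (Theorem 4).

The bounds involve no stability or conditioning parameter. All proofs are in the appendices.

**Notation.** The Euclidean norm is $|\cdot|$, and $\langle Y,G\rangle=\operatorname{tr}(Y^{\mathsf T}G)$. A contraction is a matrix of operator norm at most one. A *causal contraction* is one that is block lower triangular with respect to time.

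## II. Sensing-Constrained Control with Convex Costs

*a) System.* Consider
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad t=1,\dots,T,$$
with $x_t\in\mathbb R^n$. The initial state is Gaussian, and the $w_t$ are zero-mean Gaussian. Their covariances may be singular. The trajectory is $z=(x_2,\dots,x_{T+1},u_1,\dots,u_T)\in\mathbb R^p$.

*b) Sensors.* Sensor $i\in\{1,\dots,N\}$ reports
$$y_{i,t}=\sqrt{s_{i,t}}\,C_{i,t}x_t+v_{i,t},\qquad v_{i,t}\sim\mathcal N(0,V_{i,t}),\quad V_{i,t}\succ0.$$
The initial state and all noises are independent. The weight $s_{i,t}\in[0,1]$ is 1 for an active sensor and 0 for an inactive one. Intermediate weights represent reduced precision. Put $J_{i,t}=C_{i,t}^{\mathsf T}V_{i,t}^{-1}C_{i,t}$ and $J_t(s)=\sum_is_{i,t}J_{i,t}$.

At *noise level* $\sigma>0$, the vectors $x_1-\mathbb Ex_1$, $w_t$, and $v_{i,t}$ are all multiplied by $\sigma$. The nominal level is 1.

**Definition 1 (Designs and selections).** Split the horizon into $P$ consecutive phases, and fix a budget $1\le k\le N$. A *design* is an array of weights that is constant on each phase and satisfies $\sum_is_{i,t}\le k$. The set of designs is $\mathcal D\subseteq[0,1]^{NP}$. A *selection* is a design with entries in $\{0,1\}$.

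The case $P=1$ is the setting of [1], and $P=T$ is sensor scheduling.

*c) Strategies.* A strategy $\mu$ chooses the weights at time $t$ from the measurements before $t$. It chooses $u_t$ from the measurements up to $t$, with $\mathbb E|u_t|^2<\infty$. Both choices may use an independent random seed.

At a given noise level, the strategy's mean weights are $\bar s=\mathbb Es$. It is *feasible* if $\bar s\in\mathcal D$. This includes every strategy whose weights form a selection on each run.

A strategy has *$r$ rounds* if the horizon splits into $r$ fixed intervals such that the weights on each interval are determined by the seed and the measurements before that interval. It is *open-loop* if its weights are deterministic. Its controls still use feedback.

**Problem 1 (Sensing-constrained convex control).** Given a convex, lower semicontinuous $c:\mathbb R^p\to[0,\infty]$, let $h_\sigma(\mu)=\mathbb E\,c(z)$ at noise level $\sigma$. Minimize $h_1(\mu)$ over strategies whose weights form a selection.

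Infinite values of $c$ encode hard constraints. A *norm cost* is $c(z)=\|z\|^2$ for a seminorm $\|\cdot\|$. Examples are the LQG cost, squared peak deviation, and squared fuel use.

We write $g_\sigma(s)$ for the infimal cost with deterministic weights $s$, and $g_\sigma^{\rm aff}(s)$ when the feedback must be affine. Inactive sensors report pure noise. By Jensen's inequality, these outputs can be averaged out of any controller.

## III. Joint Sensing and Control Design

### A. Approximate Separability of Sensing and Control

**Theorem 1 (Separability for convex costs).** *For every cost in Problem 1, and every strategy $\mu$ with $r$ rounds and mean weights $\bar s$ at noise level $\sigma$,*
$$g_{\sigma/(2r)}(\bar s)\le h_\sigma(\mu).$$

Drawing a design at random takes one round, whatever the horizon. This gives the following law.

**Corollary 1 (Diminishing returns).** *For designs $s^j$ and probabilities $a_j$,*
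$$g_{\sigma/2}\Big(\sum_ja_js^j\Big)\le\sum_ja_j\,g_\sigma(s^j).$$

**Remark 1 (Exact convexity fails).** Take $T=1$, $x_2=x_1+u_1$, and $c=x_2^2+2|u_1|$. Let $x_1$ be standard Gaussian, with one sensor of unit gain and unit noise. Then $g_1(s)=1-\mathbb E(|\hat x|-1)_+^2$, where $\hat x\sim\mathcal N(0,s/(1+s))$. This function is strictly decreasing and has slope zero at $s=0$, so it is not convex. This is the phenomenon of [11].

For norm costs, the dependence on $r$ can be removed. Let $\kappa$ be the least constant such that
$$\mathbb E\big\|\mathbb E\varphi+\mathbb E[\varphi\xi^{\mathsf T}]\,\xi\big\|^2\le\kappa^2\,\mathbb E\|\varphi\|^2\tag{1}$$
for every standard Gaussian vector $\xi$ and every square-integrable $\varphi=\varphi(\xi)\in\mathbb R^p$. Pisier's inequality [13, Ch. 2] gives $\kappa\le C\log(2p)$ with an absolute constant $C$. For a seminorm, apply it to the quotient by the null space.

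**Theorem 2 (Separability for norm costs).** *For a norm cost and every strategy $\mu$ with mean weights $\bar s$ at noise level 1,*
$$g_1^{\rm aff}(\bar s)\le4\kappa^2\,h_1(\mu).$$

For fixed sensors, passing to affine feedback is a direct use of (1). The point of Theorem 2 is that adaptive sensing can be removed at the same time, at a further factor of only 4.

### B. Scalable Sensing and Control Design

Represent the initial deviation and the process noises by one standard Gaussian vector $d$. Then
$$z=z_0+\sigma\Phi d+Lu$$
for fixed $z_0,\Phi,L$, and the uncontrolled random part of $x_t$ is $\sigma\Phi_td$. After subtracting known terms and whitening, the measurements at time $t$ become $\eta_t=H_td+\tilde v_t$. Here $\tilde v_t$ is standard Gaussian and $H_t^{\mathsf T}H_t=\Phi_t^{\mathsf T}J_t(s)\Phi_t$.

For $0\le t\le T$, define
$$\Omega_t(s)=I+\sum_{\tau\le t}H_\tau^{\mathsf T}H_\tau,\qquad\Sigma_t=\Omega_t^{-1},$$
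and put $\Sigma_{T+1}=0$. Each $\Omega_t$ is affine in $s$. Let $G(s)=[G_1,\dots,G_{T+1}]$, where
$$G_t=\Sigma_{t-1}H_t^{\mathsf T}(I+H_t\Sigma_{t-1}H_t^{\mathsf T})^{-1/2}\ \ (t\le T),\qquad G_{T+1}=\Sigma_T^{1/2}.$$
Thus $G_tG_t^{\mathsf T}=\Sigma_{t-1}-\Sigma_t$.

For any matrix $G$ of this shape, define
$$f(G)=\inf_u\ \mathbb E\,c\big(z_0+\Phi G\xi+Lu(\xi)\big).\tag{2}$$
Here $\xi=(\xi_1,\dots,\xi_{T+1})$ is standard Gaussian, and $u_t$ is a square-integrable function of $\xi_1,\dots,\xi_t$. Restricting to affine $u$ defines $f^{\rm aff}$. Problem (2) involves no sensing decision. Lemma 2 below shows that $f$ is convex and that $g_\sigma(s)=f(\sigma G(s))$.

**Definition 2 (Certified solver).** Suppose $f$ is finite, and let $\gamma\ge1$. On input $G$, a *$\gamma$-solver* returns a number $b$ and a matrix $Y$ such that $f(G)\le\gamma b$ and
$$f(G')\ge b+\langle Y,G'-G\rangle\quad\text{for all }G'.$$
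The same definition applies to $f^{\rm aff}$. The value and a subgradient form a 1-solver.

We turn a certificate $Y=[Y_1,\dots,Y_{T+1}]$ into prices for the sensors. For $X,\Sigma\succeq0$, let $F(X,\Sigma)=\operatorname{tr}(\Sigma^{1/2}X\Sigma^{1/2})^{1/2}$. With $X_t=\sum_{\tau\le t}Y_\tau Y_\tau^{\mathsf T}$, define
$$\Xi(Y,s)=\sum_{t=1}^{T+1}\big[F(X_t,\Sigma_{t-1}(s))-F(X_{t-1},\Sigma_{t-1}(s))\big].\tag{3}$$

**Algorithm 1 (Joint sensing and control design).**
*Input:* a solver and $\varepsilon\in(0,1/2]$.

1. Set $\alpha=1-\sqrt{n/k}$, $s^1=(k/N)\mathbf 1$, and $\mathcal D'=(1-\varepsilon/2)\mathcal D+(\varepsilon/2)s^1$.
2. For $j=1,\dots,K$, where $K=\lceil8PN^2/(k\varepsilon^4)\rceil$:
   - Call the solver at $G(s^j)/\alpha$ to obtain $(b_j,Y^j)$.
   - Set $\psi^j=-\nabla_s\Xi(Y^j,s^j)/\Xi(Y^j,s^j)$, or $\psi^j=0$ if the denominator vanishes.
   - Let $s^{j+1}$ be the Euclidean projection of $s^j+\frac{\varepsilon^3k^2}{2N^2}\psi^j$ onto $\mathcal D'$.
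3. Take the iterate with the smallest $b_j$. Round it in each phase by Algorithm 2 to obtain $\hat s$.
4. Return $\hat s$. For the controller, solve (2) at $G(\hat s)$ and apply the solution to the standardized Kalman innovations.

**Algorithm 2 (Rounding in one phase).**
*Input:* weights $s_i$, the phase's matrices $J_i$, and $\alpha$.

1. Discard sensors of weight zero, and work on the range of $\bar J=\sum_is_iJ_i$. Set $a_i=\alpha s_i$.
2. Maintain $B=\sum_ia_iJ_i-\alpha^2\bar J$ and the potential
$$U=\sum_ia_i+\sum_{i\text{ unprocessed}}a_i\operatorname{tr}(B^{-1}J_i).$$
3. Process each $i$ in turn. Among the values $a_i\in\{0,1\}$ that keep $B\succ0$, choose the one with smaller $U$.
4. Return $a$.

## IV. Performance Guarantees

### A. Causal Couplings

A *causal coupling* constructs a run of a strategy on the same probability space as $\xi$. The seed must be independent of $\xi$. The measurements up to time $t$ must be functions of $\xi_1,\dots,\xi_t$ and of randomness independent of $\xi$. The following proposition underlies Theorems 1–3.

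**Proposition 1 (A convex bound valid for adaptive sensing).** *For every $Y$:*

1. *$\Xi(Y,\cdot)$ is nonnegative, differentiable, convex, and nonincreasing, and $-s\cdot\nabla_s\Xi\le\Xi/2$.*
2. *$\langle Y,G(s)\rangle\le2\,\Xi(Y,s)$ for all deterministic weights $s$.*
3. *Every strategy has a causal coupling for which $G'=\mathbb E[d\xi^{\mathsf T}]$ satisfies $\langle Y,G'\rangle\ge\Xi(Y,\bar s)$.*

The coupling in part 3 is greedy. At each time, it uses the optimal transport map from the posterior of $d$ to the conditional law of $\sum_{\tau\le t}Y_\tau\xi_\tau$. It never looks ahead, so it can follow adaptive sensor choices.

### B. Performance Analysis for Algorithm 1

**Theorem 3 (Performance of Algorithm 1).** *Assume $k>n$, and that each $J_{i,t}$ is constant on each phase. Put*
$$\rho=\frac{2}{(1-\varepsilon)(1-\sqrt{n/k})}.$$
*Algorithm 1 finds a selection $\hat s$ with $K$ solver calls, and the following hold.*

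1. *(Convex costs) With a $\gamma$-solver for $f$,*
$$g_1(\hat s)\le\gamma\,h_{r\rho}(\mu)$$
*for every $r$-round strategy $\mu$ that is feasible at level $r\rho$. With a $\gamma$-solver for $f^{\rm aff}$, we have $g_1^{\rm aff}(\hat s)\le\gamma\,g_\rho^{\rm aff}(s)$ for all $s\in\mathcal D$.*

2. *(Norm costs) Consider a norm cost whose unit ball is given as a projection of a polyhedron. Each call can be replaced by a randomly generated convex quadratic program. Its size is polynomial in the problem dimensions, the size of that description, $1/\varepsilon$, and $\log(1/\delta)$. With probability at least $1-\delta$, the resulting selection and affine controller have cost at most*
$$(1+\varepsilon)\rho^2\min\Big\{\inf_{s\in\mathcal D}g_1^{\rm aff}(s),\ \ \kappa^2\inf_{\mu\text{ feasible}}h_1(\mu)\Big\}.$$

3. *(Precision allocation) If a design is acceptable in place of a selection, set $\alpha=1$ and omit the rounding. Parts 1 and 2 then hold with $\rho=2/(1-\varepsilon)$, for every budget and arbitrary time-varying sensors.*

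Apart from the control problems, the algorithm uses polynomially many matrix operations, including square roots. We count these in exact real arithmetic. We do not claim an efficient solver for nonlinear feedback.

The assumption on $J_{i,t}$ is automatic when $P=T$. Some restriction such as $k>n$ is needed for selections, since the LQG case is inapproximable in general [2, Thm. 2].

## V. Limits of Separability

**Theorem 4 (Adaptive sensing can help).**

1. *For each $r$, there are a convex cost and an $r$-round strategy with $h_1(\mu)<\infty$ whose mean weights satisfy $g_\sigma(\bar s)=\infty$ for all $\sigma\ge6/r$.*
2. *There are an absolute constant $c_0>0$ and norm-cost instances with arbitrarily large $p$, $P=T$, and $k=4n$, with the following property. Some strategy $\mu$, whose weights form a selection on every run, satisfies*
$$\inf_{s\in\mathcal D}g_1(s)\ge c_0\sqrt{\log p}\;h_1(\mu)>0.$$

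Part 1 shows that the factor $2r$ in Theorem 1 is optimal to within a factor 12. In part 2, the open-loop competitor may use fractional weights and nonlinear feedback, so the gap is due to adaptive sensing alone. In both examples, the strategy detects a rare disturbance and then measures what will follow it.

## VI. Concluding Remarks

For linear Gaussian systems, the separation of sensing from control survives approximately under every convex cost. The loss in noise level is linear in the number of rounds. For norm costs, the loss is also bounded polylogarithmically in the trajectory dimension.

Three questions remain open. We do not know the best constant in Corollary 1. The adaptivity gap for norm costs lies between the orders $\sqrt{\log p}$ and $\log^2p$. For $k\le n$, we compare adaptive strategies with designs, but not with selections.

## Appendix A: Preliminary Facts

**Lemma 1 (Innovations).** *A run of any strategy is a function of its seed and of independent standard Gaussian vectors $\nu_1,\dots,\nu_{T+1}$. Let $\mathcal F_t$ be generated by the seed and $\nu_1,\dots,\nu_t$. Then $G_t$ and $\Sigma_t$ are $\mathcal F_{t-1}$-measurable, the measurements and control at time $t$ are $\mathcal F_t$-measurable, and $d=\sum_tG_t\nu_t$.*

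*Proof.* Given the past, $H_t$ is known, and inductively $d\sim\mathcal N(m_{t-1},\Sigma_{t-1})$, with $m_0=0$. Hence
$$\nu_t=(I+H_t\Sigma_{t-1}H_t^{\mathsf T})^{-1/2}(\eta_t-H_tm_{t-1})$$
is standard Gaussian given the past, and it carries the same information as $\eta_t$. Gaussian conditioning gives mean $m_t=m_{t-1}+G_t\nu_t$ and covariance $\Sigma_t$. Finally, set $\nu_{T+1}=\Sigma_T^{-1/2}(d-m_T)$. ∎

Conversely, any standard Gaussian $\nu$ independent of the seed generates a run with the correct law.

**Lemma 2 (Value function).** *The function $f$ is convex, $g_\sigma(s)=f(\sigma G(s))$, and $f(GZ)\le f(G)$ for every causal contraction $Z$. The same holds for the affine versions.*

*Proof.* The objective in (2) is jointly convex in $(G,u)$. The identity follows from Lemma 1.

For the inequality, let $\nu=Z\xi+(I-ZZ^{\mathsf T})^{1/2}\zeta$, with $\zeta$ an independent standard Gaussian. Given a causal $u$, the policy $\mathbb E[u(\nu)\mid\xi]$ is causal, and it is affine if $u$ is. Since $\nu$ is standard Gaussian and $\mathbb E[G\nu\mid\xi]=GZ\xi$, conditional Jensen's inequality applies. ∎

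**Lemma 3 (Increments of $F$).** *For $Q,R\succeq0$ and $\Omega\succ0$, let*
$$\Delta_Q(R,\Omega)=F(R+Q,\Omega^{-1})-F(R,\Omega^{-1}).$$
*This function is nonnegative, and nonincreasing in $R$ and in $\Omega$. As a function of $\Omega$, it is differentiable, convex, and homogeneous of degree $-1/2$.*

*Proof.* The identity $\int_0^\infty\log(1+a/\tau^2)\,d\tau=\pi\sqrt a$ gives
$$\Delta_Q(R,\Omega)=\frac1\pi\int_0^\infty\phi(\tau^2\Omega+R)\,d\tau,\qquad\phi(A)=\log\frac{\det(A+Q)}{\det A}.$$
Here $\phi\ge0$ and $\nabla\phi=(A+Q)^{-1}-A^{-1}\preceq0$. Its Hessian is
$$A^{-1}\otimes A^{-1}-(A+Q)^{-1}\otimes(A+Q)^{-1}\succeq0.$$
The integrand's derivative in $\Omega$ is $O(\min\{1,\tau^{-2}\})$, locally uniformly, which gives differentiability. Homogeneity follows from the definition of $F$. ∎

We also use two standard identities for $X,\Sigma,M\succeq0$; see [16]:
$$F(X,\Sigma)=\inf_{S\succ0}\tfrac12\big(\operatorname{tr}XS^{-1}+\operatorname{tr}\Sigma S\big),\qquad F(M\Sigma M,\Sigma)=\operatorname{tr}M\Sigma.\tag{4}$$

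## Appendix B: Proof of Proposition 1

*Part 1.* With $Q_t=Y_tY_t^{\mathsf T}$, we have
$$\Xi(Y,s)=\sum_t\Delta_{Q_t}(X_{t-1},\Omega_{t-1}(s)).$$
Lemma 3 gives the first four properties. For the last, $(s\cdot\nabla_s)\Omega_t=\Omega_t-I\preceq\Omega_t$. Each summand $\Delta$ has $\nabla_\Omega\Delta\preceq0$, and homogeneity gives $-\langle\nabla_\Omega\Delta,\Omega\rangle=\Delta/2$.

*Part 2.* Put
$$e_t=F(X_t,\Sigma_{t-1})-F(X_{t-1},\Sigma_{t-1}),\qquad e_t'=F(X_t,\Sigma_{t-1})-F(X_t,\Sigma_t).$$
Since $X_0=0$ and $\Sigma_{T+1}=0$, both sequences sum to $\Xi$.

Choose $S$ within $\delta$ of the infimum in (4) for $(X_t,\Sigma_{t-1})$. Using the same $S$ in the two subtracted terms gives
$$e_t+e_t'+2\delta\ge\tfrac12\operatorname{tr}(Y_t^{\mathsf T}S^{-1}Y_t)+\tfrac12\operatorname{tr}(G_t^{\mathsf T}SG_t)\ge\operatorname{tr}(Y_t^{\mathsf T}G_t).$$
Let $\delta\to0$ and sum over $t$.

*Part 3.* Take the seed and standard Gaussian vectors $\xi,\zeta$ to be independent. Put $\lambda_t=\sum_{\tau\le t}Y_\tau\xi_\tau$. We construct each $\nu_t$ from the seed, $\xi_{\le t}$, and $\zeta_{\le t}$, maintaining the invariant
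$$\text{given }\mathcal F_t,\ \xi\text{ is Gaussian with covariance}\preceq I.\tag{5}$$
In particular, $R_t=\operatorname{Cov}(\lambda_t\mid\mathcal F_t)$ satisfies $R_t\preceq X_t$, with $R_0=0$.

At step $t$, the vector $\xi_t$ is independent of everything used so far. Hence
$$R_t^+:=\operatorname{Cov}(\lambda_t\mid\mathcal F_{t-1})=R_{t-1}+Q_t.$$
Since $\Sigma_{t-1}\succ0$, there is a unique $M_t\succeq0$ with $M_t\Sigma_{t-1}M_t=R_t^+$. Put $D_t=M_tG_t$, so that
$$R_t^+-D_tD_t^{\mathsf T}=M_t\Sigma_tM_t\succeq0.$$
It follows that $W_t=D_t^{\mathsf T}(R_t^+)^\dagger$ satisfies $W_tR_t^+=D_t^{\mathsf T}$ and $0\preceq W_tD_t\preceq I$, where $\dagger$ denotes the pseudoinverse. All these matrices are $\mathcal F_{t-1}$-measurable. Define
$$\nu_t=W_t\big(\lambda_t-\mathbb E[\lambda_t\mid\mathcal F_{t-1}]\big)+(I-W_tD_t)^{1/2}\zeta_t.$$

Given $\mathcal F_{t-1}$, the pair $(\xi,\nu_t)$ is jointly Gaussian, $\nu_t$ is standard, and $\operatorname{Cov}(\lambda_t,\nu_t)=D_t$. So (5) is preserved, and $R_t=M_t\Sigma_tM_t$. By Lemma 1, $\nu$ generates a causal coupling.

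The vectors $\xi_\tau$ with $\tau>t$ are independent of $G_t\nu_t$. Therefore, by (4),
$$\mathbb E\big[(Y\xi)^{\mathsf T}G_t\nu_t\big]=\mathbb E\operatorname{tr}M_t(\Sigma_{t-1}-\Sigma_t)=\mathbb E\big[F(R_t^+,\Sigma_{t-1})-F(R_t,\Sigma_t)\big].$$
Sum over $t$, and shift the index in the subtracted terms, using $R_0=0$ and $\Sigma_{T+1}=0$. This gives
$$\langle Y,G'\rangle=\sum_t\mathbb E\,\Delta_{Q_t}(R_{t-1},\Omega_{t-1})\ge\sum_t\Delta_{Q_t}(X_{t-1},\mathbb E\,\Omega_{t-1})=\Xi(Y,\bar s).$$
The inequality uses monotonicity in $R$, followed by Jensen's inequality in $\Omega$. ∎

## Appendix C: Proof of Theorem 1

Include time $T+1$ in the last round. Let $\nu^{(j)}$ and $G^{(j)}$ collect the blocks of round $j$. Let $\mathcal G_j$ be generated by the seed and the innovations before round $j$. Then $G^{(j)}$ is $\mathcal G_j$-measurable.

Call $Z_j$ *admissible* if it is a $\mathcal G_j$-measurable contraction whose block rows are indexed by the times of round $j$, and whose $(t,\tau)$ block vanishes for $\tau>t$. Define
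$$\mathcal C=\Big\{\sum_{j=1}^r\mathbb E[G^{(j)}Z_j]:\ Z_j\text{ admissible}\Big\}.$$
This set is convex. It is compact because the admissible $Z_j$ form weak-* compact sets in $L^\infty$ and the $G^{(j)}$ are bounded.

*Step 1.* We show that
$$f(\sigma G'/r)\le h_\sigma(\mu)\quad\text{for all }G'\in\mathcal C.\tag{6}$$
Fix $j$. Draw the seed and all innovations outside round $j$ independently of $\xi$. With a fresh standard Gaussian $\zeta$, set
$$\nu^{(j)}=Z_j\xi+(I-Z_jZ_j^{\mathsf T})^{1/2}\zeta.$$
This vector is standard Gaussian given $\mathcal G_j$, so we obtain a causal coupling.

Terms of $d=\sum_tG_t\nu_t$ outside round $j$ have conditional mean zero given $\xi$. Thus $\mathbb E[d\mid\xi]=\mathbb E[G^{(j)}Z_j]\,\xi$. The policy $\mathbb E[u\mid\xi]$ is causal, so Jensen's inequality gives $f(\sigma\mathbb E[G^{(j)}Z_j])\le h_\sigma(\mu)$. Averaging over $j$ proves (6).

*Step 2.* We show that for every $Y$,
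$$\max_{G'\in\mathcal C}\langle Y,G'\rangle\ge\Xi(Y,\bar s).\tag{7}$$
Take the coupling from Appendix B, and set $Z_j=\mathbb E[\nu^{(j)}\xi^{\mathsf T}\mid\mathcal G_j]$. Given $\mathcal G_j$, the vector $\nu^{(j)}$ is standard, and $\xi$ has covariance at most $I$ by (5). So $Z_j$ is a contraction, and causality makes it admissible. Hence $\mathbb E[d\xi^{\mathsf T}]=\sum_j\mathbb E[G^{(j)}Z_j]$ lies in $\mathcal C$, which proves (7).

By (7) and Proposition 1(2), no hyperplane strictly separates $G(\bar s)/2$ from $\mathcal C$. Therefore $G(\bar s)/2\in\mathcal C$, and (6) proves the theorem. ∎

## Appendix D: Proof of Theorem 2

First, for a norm cost,
$$f^{\rm aff}(aG)\le a^2f^{\rm aff}(G)\quad\text{for }a\ge1.\tag{8}$$
Indeed, scaling the feedback gain by $a$ changes a trajectory $\bar z+E\xi$ to $a(\bar z/a+E\xi)$. The vector in parentheses is a convex combination of $\pm\bar z+E\xi$, and the seminorms of these two vectors have the same law.

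Next, take any causal coupling of $\mu$, and put $G'=\mathbb E[d\xi^{\mathsf T}]$. The affine part of $\varphi=\mathbb E[z\mid\xi]$ is
$$z_0+\Phi G'\xi+L\big(\mathbb Eu+\mathbb E[u\xi^{\mathsf T}]\xi\big).$$
This control is causal, because $\mathbb E[u_t\xi_\tau^{\mathsf T}]=0$ for $\tau>t$. By (1) and Jensen's inequality,
$$f^{\rm aff}(G')\le\kappa^2h_1(\mu).\tag{9}$$

Let $Y$ be a subgradient of the finite convex function $f^{\rm aff}$ at $G(\bar s)/2$. Proposition 1 gives a coupling with $\langle Y,G'-G(\bar s)/2\rangle\ge0$. Hence $f^{\rm aff}(G(\bar s)/2)\le f^{\rm aff}(G')$. Combine this with (8) and (9). ∎

## Appendix E: Proof of Theorem 3

**Lemma 4 (Rounding).** *If $k>n$, Algorithm 2 selects at most $k$ sensors, and $\sum_ia_iJ_i\succeq\alpha^2\bar J$.*

*Proof.* Initially, $B=\alpha(1-\alpha)\bar J\succ0$ and $U\le\alpha k+n/(1-\alpha)=k$. It suffices to show that each step has a permitted choice that does not increase $U$.

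Write $a=a_i$ and $\ell=a\operatorname{tr}(B^{-1}J_i)$. Processing $i$ removes the term $\ell$ from $U$. If $\ell\ge1$, choose $a_i=1$. This adds $1-a\le\ell$ to the first sum, and $B^{-1}$ can only decrease.

If $\ell<1$, both choices keep $B\succ0$. Choose $a_i=1$ with probability $\beta=a+(1-a)\ell$. The first sum grows by at most $\ell$ in expectation. Every eigenvalue $e$ of $B^{-1/2}J_iB^{-1/2}$ satisfies $ae\le\ell$. So $\beta\ge a+a(1-a)e$, which on clearing denominators gives
$$\frac{\beta}{1+(1-a)e}+\frac{1-\beta}{1-ae}\le1.$$
Thus $\mathbb EB_{\rm new}^{-1}\preceq B^{-1}$ and $\mathbb EU_{\rm new}\le U$. One of the two choices therefore works. At termination, $U$ equals the number of selected sensors. ∎

**Lemma 5 (Comparison of designs).** *Suppose $0<\alpha\le1$ and $J_t(\hat s)\succeq\alpha^2J_t(s)$ for all $t$. Then $f(G(\hat s))\le f(G(s)/\alpha)$, and likewise for $f^{\rm aff}$.*

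*Proof.* There are contractions $O_t$ with $O_tH_t(\hat s)=\alpha H_t(s)$. Let $(d,\eta)$ be generated by $\hat s$. With independent standard Gaussians $d'',v_t''$, set
$$d'=\alpha d+\sqrt{1-\alpha^2}\,d'',$$
$$\eta_t'=O_t\eta_t+\sqrt{1-\alpha^2}\,H_t(s)d''+(I-O_tO_t^{\mathsf T})^{1/2}v_t''.$$
Then $(d',\eta')$ has the law generated by $s$.

Let $\xi$ and $\nu$ be the innovations of $(d,\eta)$ and $(d',\eta')$, respectively. The matrix $Z=\mathbb E[\nu\xi^{\mathsf T}]$ is a causal contraction, and $G(s)Z=\mathbb E[d'\xi^{\mathsf T}]=\alpha G(\hat s)$. Apply Lemma 2. ∎

**Lemma 6 (Prices).** *For each $\bar s\in\mathcal D$, some iteration $j$ satisfies $\Xi(Y^j,\bar s)\ge(1-\varepsilon)\,\Xi(Y^j,s^j)$.*

*Proof.* We use the analysis of online gradient ascent [19]. Put $\omega=\varepsilon/2\le1/4$. Proposition 1 gives $\psi^j\ge0$ and $\psi^j\cdot s^j\le1/2$. The entries of $s^j$ are at least $\omega k/N$, so $|\psi^j|\le\Lambda:=N/(2\omega k)$. The step size is $\omega/\Lambda^2$, and $\mathcal D'$ has squared diameter at most $2kP$.

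Let $s'=(1-\omega)\bar s+\omega s^1$. Telescoping $|s^j-s'|^2$ gives
$$\sum_{j\le K}\psi^j\cdot(s'-s^j)\le\frac{kP\Lambda^2}{\omega}+\frac{K\omega}2\le K\omega.$$
For some $j$, therefore, $(1-\omega)\psi^j\cdot\bar s\le\psi^j\cdot s^j+\omega$. This implies
$$\psi^j\cdot(\bar s-s^j)\le\frac{3\omega}{2(1-\omega)}\le\varepsilon.$$
Convexity of $\Xi$ completes the proof. ∎

*Proof of part 1.* Let $b_*=\min_jb_j$. Lemmas 4 and 5 give $f(G(\hat s))\le\gamma b_*$.

Given $\bar s\in\mathcal D$, take $j$ from Lemma 6. Every $G'$ with $\langle Y^j,G'\rangle\ge\Xi(Y^j,\bar s)$ satisfies
$$\begin{aligned}f(\rho G')&\ge b_j+\rho\langle Y^j,G'\rangle-\alpha^{-1}\langle Y^j,G(s^j)\rangle\\&\ge b_j+\big(\rho(1-\varepsilon)-2/\alpha\big)\,\Xi(Y^j,s^j)=b_j\ge b_*.\end{aligned}\tag{10}$$
For an $r$-round strategy, choose $G'$ by (7). Then (6), at level $r\rho$, gives $b_*\le h_{r\rho}(\mu)$.

With a solver for $f^{\rm aff}$, inequality (10) holds for $f^{\rm aff}$. For deterministic weights $s$, the coupling in Proposition 1 gives $G'=G(s)Z$, where $Z=\mathbb E[\nu\xi^{\mathsf T}]$ is a causal contraction. Lemma 2 then yields $b_*\le g_\rho^{\rm aff}(s)$.

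*Proof of part 2.* For a norm cost and a solver for $f^{\rm aff}$, the preceding argument and (8)–(10) give
$$b_*\le\rho^2\min\Big\{\inf_{s\in\mathcal D}g_1^{\rm aff}(s),\ \kappa^2\inf_{\mu\text{ feasible}}h_1(\mu)\Big\}.$$
It remains to build the solver.

Draw independent copies $\xi^1,\dots,\xi^M$ of $\xi$ once. On the space of pairs $(\bar z,E)$, of dimension $q=p(1+\dim\xi)$, consider the seminorms
$$\mathcal L=\big(\mathbb E\|\bar z+E\xi\|^2\big)^{1/2},\qquad\widehat{\mathcal L}=\Big(\frac1M\sum_l\|\bar z+E\xi^l\|^2\Big)^{1/2}.$$
The second vanishes whenever the first does.

Fix a pair with $\mathcal L=1$. Testing against the dual unit ball shows that $\|Ex\|\le|x|$. So $\widehat{\mathcal L}$ is $M^{-1/2}$-Lipschitz in the samples, and its second moment is 1. Gaussian concentration gives $|\widehat{\mathcal L}-1|\le\varepsilon/100$, except with probability $2e^{-\Omega(M\varepsilon^2)}$.

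Take a union bound over an $(\varepsilon/100)$-net of the unit sphere of $\mathcal L$, of size at most $(300/\varepsilon)^q$. The triangle inequality extends the estimate to all pairs. Thus, for $M=O(\varepsilon^{-2}(q\log(1/\varepsilon)+\log(1/\delta)))$, with probability at least $1-\delta$,
$$(1-\varepsilon/5)\mathcal L^2\le\widehat{\mathcal L}^2\le(1+\varepsilon/5)\mathcal L^2\quad\text{everywhere}.$$

Let $\hat f$ be $f^{\rm aff}$ with the sample average in place of the expectation. It is the value of a convex quadratic program in which $G$ enters the constraints affinely. The multipliers of that program give a subgradient of $\hat f$. Dividing the value and the subgradient by $1+\varepsilon/5$ gives a $\gamma$-solver for $f^{\rm aff}$, with $\gamma=(1+\varepsilon/5)/(1-\varepsilon/5)$.

The empirical minimizer at $G(\hat s)$ loses one more factor $\gamma$. Finally, $\gamma^2\le1+\varepsilon$ for $\varepsilon\le1/2$.

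*Proof of part 3.* The assumptions on $k$ and $J_{i,t}$ were used only for rounding. ∎

## Appendix F: Proof of Theorem 4

In both examples, the state is a constant vector $\theta$, standard Gaussian at noise level 1. The controls enter only the cost.

*Part 1.* Let $n=T=r$. At time $t$, a *monitor* measures $\theta_t$ and, if $t<r$, a *probe* measures $\theta_{t+1}$. Both have noise variance $e=1/(2r^2)$. The control is $u_t=(b_t,\hat\theta_{t+1})$, and we set $\hat\theta_1=0$. The cost is
$$c=\sum_{t=1}^rb_t\exp\frac{(\theta_t-\hat\theta_t)^2}{4b_t^2}$$
if all $b_t\ge1/r$ and $\sum_tb_t\le3$. Otherwise, it is $+\infty$. Each summand is the perspective of a convex function, so $c$ is convex.

Keep the monitor on. Let $\tau$ be the first time its reading exceeds a threshold in absolute value, with the threshold chosen so that $\Pr(\tau\le r)\le e$. Turn the probe on at all times $t>\tau$. Let $\hat\theta_{t+1}$ be its reading when it is on, and zero otherwise. Set $b_t=1$ for $t\in\{\tau,\tau+1\}$, and $b_t=1/r$ otherwise.

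For $t\in\{\tau,\tau+1\}$, the summand is $\exp(\theta_t^2/4)$. Every other summand is at most a constant times $\exp(r^2v^2/2)$, for a sensor noise $v$ of variance $e$. Hence $h_1(\mu)<\infty$.

Now use the mean weights at level $\sigma\ge6/r$, and suppose that some controller has finite cost. The probe's weight is at most $e$. So, given the data before $t$, the error $X=\theta_t-\hat\theta_t$ is Gaussian with variance at least $\sigma^2/2$. If $b_t\le\sigma/2$ and $|X|\ge\sigma$, then summand $t$ is at least $(\sigma/2)\exp(X^2/\sigma^2)$. That function has infinite conditional expectation.

Consequently, within every positive-probability event determined before $t$, we have $b_t>\sigma/2$ with positive probability. By induction, $\sum_tb_t>r\sigma/2\ge3$ with positive probability. This contradicts finiteness of the cost.

*Part 2.* Let $m$ be large, $T=P=m$, and $M=\lceil\exp(m^2)\rceil$. The state consists of blocks $\theta_a\in\mathbb R^m$ for $a\le M$. The controls consist of blocks $u_{a,t}\in\mathbb R^m$. Thus $n=Mm$ and $\log p=\Theta(m^2)$. Define
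$$\|z\|=\max_a\Big\{\sum_t|u_{a,t}|+\sum_j\Big|\theta_{a,j}-\sum_{t\le j}u_{a,t,j}\Big|\Big\}.$$
At time $t$, one monitor measures $(\theta_{a,t})_a$ with noise covariance $I/m$. Each block also has $8m^3$ probes, and each probe measures $\theta_a$ with noise covariance $8m^2I$. The budget is $k=4Mm$.

*Open-loop cost.* In any design, the probe precision summed over blocks and times is at most $mk/(8m^2)=M/2$. So at least $M/2$ blocks receive total probe precision at most 1. Call these blocks good.

Put $\hat\theta_{a,j}=\sum_{t<j}u_{a,t,j}$. The triangle inequality gives
$$\|z\|\ge\max_a\sum_j|\theta_{a,j}-\hat\theta_{a,j}|.$$
Condition on all probe readings, all monitor noises, and the coordinates before $j$ in every block. This determines $\hat\theta_{a,j}$. For good $a$, the $\theta_{a,j}$ are then independent Gaussians of variance at least $1/2$.

Successive quantile couplings give independent standard Gaussians $\chi_{a,j}$ with $|\theta_{a,j}-\hat\theta_{a,j}|\ge|\chi_{a,j}|/\sqrt2$ for good $a$. Therefore
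$$\mathbb E\|z\|\ge\tfrac1{\sqrt2}\,\mathbb E\max_{a\text{ good}}\sum_j\chi_{a,j}=\Omega\big(\sqrt{m\log M}\big).$$
Hence $g_1(s)=\Omega(m^3)$, uniformly in $s\in\mathcal D$.

*Adaptive cost.* Keep the monitor on, and denote its readings by $y_{a,t}$. Let $\tau_a$ be the first $t$ with $\sum_{j\le t}|y_{a,j}|>2m$. For a block with $\tau_a\le m$, act as follows.

- At time $\tau_a$, apply the control equal to $y_{a,\tau_a}$ in coordinate $\tau_a$ and zero elsewhere.
- At time $\tau_a+1$, if it lies within the horizon and the budget permits, run all the block's probes. Apply their average reading in the coordinates after $\tau_a$, and zero elsewhere.

All other controls are zero.

The budget allows at least $M/(4m^2)$ blocks to be probed at once. Gaussian concentration gives $\Pr(\tau_a\le m)\le\exp(-m/6)$. By Markov's inequality, the event $\mathcal E$ that some request is denied has probability at most $4m^2\exp(-m/6)$.

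Let $v_a$ be the vector of monitor noises of block $a$. Let $v_a'$ be its averaged probe noise, taken to be a fresh copy if the block is never probed. Both have law $\mathcal N(0,I/m)$. A union bound shows that
$$\Gamma=\max_a\big(|\theta_a|+\sqrt m\,|v_a|+\sqrt m\,|v_a'|\big)$$
satisfies $\mathbb E\Gamma^4=O(m^4)$.

In each block, the residuals sum to at most $2m+\sqrt m\,(|v_a|+|v_a'|)$. The controls cost at most $2|\theta_a|+|v_a|+|v_a'|$. A denied request adds at most $\sqrt m\,|\theta_a|$. Hence
$$\|z\|\le2m+2\Gamma+\sqrt m\,\Gamma\,\mathbf 1_{\mathcal E}.$$
The Cauchy–Schwarz inequality gives $h_1(\mu)=O(m^2)$. The ratio of the two costs is therefore $\Omega(m)=\Omega(\sqrt{\log p})$. ∎
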